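\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{Learning to Control Capacitated Supply Networks in Heavy Traffic -- Analysis of a Certainty-equivalent Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of not knowing the demand distribution when production capacity exceeds mean demand by only a small slack $\delta$. The system is a network with linear constraints, convex piecewise-linear costs, backlogging, and finitely many demand levels. It may have many items, echelons, shared resources, and lead times. Regret over $T$ periods is measured against the exact optimal policy, whose form is generally unknown. We show that a certainty-equivalent policy, told neither $\delta$ nor $T$, has regret at most a constant times
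\[
\min\{T^{3/2},\ \delta^{-3}\ln^3(2+\delta^2T)+\sqrt T/\delta\}.
\]
Already for one discrete item, every policy has worst-case regret of at least this order, with $\ln$ in place of $\ln^3$. The leading term is thus $\sqrt T/\delta$, although errors in the estimated optimal cost accumulate at the rate $\sqrt T/\delta^2$. The proof studies shadow prices and needs no uniqueness, structure, or mixing property of optimal policies.

\vspace*{3mm}\noindent{\bf Keywords: }Inventory Control; Production Capacity; Heavy Traffic; Regret; Certainty Equivalence; Shadow Price
\end{abstract}

\newpage

\section{Introduction}

A firm that does not know its demand distribution has to learn it while operating. Most theory on this subject lets the firm order as much as it likes, so that a shortage is repaired at once. A factory, however, has a limited output per period, and it is often run close to that limit. When capacity exceeds mean demand by only $\delta$, stocks and backlogs are of size $1/\delta$, and they take about $\delta^{-2}$ periods to build or to clear. A mistake is then both larger and longer lasting. We ask what learning costs in this regime.

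With a known distribution, a single capacitated item is optimally run by a modified base-stock policy; see Federgruen and Zipkin \cite{FZ86}, and Glasserman \cite{G97} for the growth of the base-stock level under heavy load. For several items sharing a resource, or several capacitated stages, optimal policies are understood only in part or in special cases; see DeCroix and Arreola-Risa \cite{DA98} and Parker and Kapuscinski \cite{PK04}.

For an unknown distribution and unlimited orders, regret bounds were given by Huh and Rusmevichientong \cite{HR09} and Besbes and Muharremoglu \cite{BM13}. Our starting point is the work of Katehakis, Yang, and Zhou \cite{KYZ15} on a discrete nonperishable item. They showed that acting as if the empirical distribution were the true one has regret $O(T^{1/2+\epsilon})$, uniformly over all distributions on a given finite support. Their hardest case is that of nearly zero demand, where a surplus is slow to disappear. A capacity creates the mirror image of this case, in which a deficit is slow to disappear. The first obstacle turned out to be harmless. We shall see that the second is not.

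Several papers on learning allow many items under a storage capacity; see Shi, Chen, and Duenyas \cite{SCD16}, Hihat et al.\ \cite{HGGB23}, and Pineci and Xu \cite{PX26}. Such a capacity limits stock levels and not production rates, so it creates no heavy traffic. Zhang et al.\ \cite{ZCLW22} treated two echelons without production limits. The work closest to ours is that of Chen, Shi, and Duenyas \cite{CSD20}. They obtained $O(\sqrt T)$ regret for one item with a random production capacity, with a constant that depends on the underlying distributions. Cheung and Simchi-Levi \cite{CS19} bounded the number of offline samples needed for one capacitated item over a finite horizon. In queueing, Freund, Lykouris, and Weng \cite{FLW23} related the transient cost of learning service rates to the slack. To our knowledge, the dependence of minimax inventory regret on the slack has not been determined even for one item.

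We consider a general capacitated network and a plain policy. Each time the amount of data doubles, the policy re-estimates the distribution and follows the start of an optimal plan for the estimate. Its regret against the exact optimal policy obeys the following bounds.
\begin{center}
\begin{tabular}{c|ccc}
Horizon & $T\le\delta^{-2}$ & intermediate & $T\ge\delta^{-4}\ln^6(1/\delta)$\\ \hline
Regret & $T^{3/2}$ & $\delta^{-3}$, up to logarithms & $\sqrt T/\delta$
\end{tabular}
\end{center}
For the model of \cite{KYZ15} with a capacity added, we prove lower bounds for all policies. They match the outer entries up to constants and the middle one up to a squared logarithm. In particular, once the slack may be arbitrarily small, the worst regret is superlinear in $T$.

The last two entries lie beyond the usual analysis, which bounds regret by the errors in estimated costs. The optimal cost per period is of order $1/\delta$. So an error $\varepsilon$ in mean demand moves it by about $\varepsilon/\delta^2$, and that analysis stops at $\sqrt T/\delta^2$. We prove that the loss from acting on the error is only $\varepsilon/\delta+\varepsilon^2/\delta^3$, up to logarithms in the second term. Second-order losses are known in linear-quadratic control, where the Riccati equation supplies smoothness (Mania, Tu, and Recht \cite{MTR19}). Qin, Simchi-Levi, and Zhu \cite{QSZ26} study both learning and valuation in multistage inventory control. In our setting, costs have kinks, demand has no density, and almost nothing is known about the optimal policy. The key step is a self-bounding inequality. It shows, from convexity and the slack alone, that shadow prices cannot have much long-range dependence.

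Section~\ref{problem} describes the network and the policy. Section~\ref{slack} bounds the loss from planning with a slightly wrong distribution. Section~\ref{universal} derives the regret bound, and Section~\ref{lower} the lower bound. Section~\ref{conclusions} lists what remains open. Proofs are in the appendices.

\section{Problem and Policy}\label{problem}

There are $k$ stock points, divided into a set $F$ of finished goods and a possibly empty set $I$ of intermediate goods. In period $t$, the firm sees the stock vector $x_t\in\R^k$, chooses a net production vector $u_t$, pays $\ell(x_t,u_t)$, and observes demand $D_t$. Unmet demand is backlogged, so
\begin{equation}
x_{t+1}=x_t+u_t-D_t.
\end{equation}
The $D_t$ are independent draws from an unknown distribution $f$, with mean $\mu_f$, on a known finite set $\cD\subset\R^k$. Elements of $\cD$ vanish on the coordinates in $I$.

The feasible pairs $(x,u)$ form a polyhedron $\cK$, whose projection on the $x$-space is denoted by $\cS$. The cost $\ell$ is convex and piecewise linear on $\cK$, and $+\infty$ elsewhere. Let $|\cdot|$ be the Euclidean norm, and let
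\begin{equation}
\cX\equiv\{z\in\R^k\mid z_I\ge0\}.
\end{equation}
We suppose that, for some $L\ge1$, the initial state $x_1\in\cS$ and all $d\in\cD$ have norms at most $L$, and that the following hold.
\begin{itemize}
\item[(A1)] On $\cK$, the cost $\ell$ is $L$-Lipschitz and $|x|/L\le\ell(x,u)\le L(1+|x|)$.
\item[(A2)] If $(x,u)\in\cK$, then $|u|\le L$, $x+u\in\cS$, and $(x+z,u)\in\cK$ for every $z\in\cX$.
\item[(A3)] We have $0\in\cS$, and from every state in $\cS$ at most $L$ feasible actions lead into $\cX$.
\end{itemize}
By (A2), feasibility does not depend on the finished stocks and is not hurt by more intermediate stock. We call $U\equiv\{u\mid(0,u)\in\cK\}$ the capacity region. Each $u\in U$ is feasible at each $x\in\cX$. The distributions with slack at least $\delta\ge0$ form the class
\begin{equation}
\Delta_\delta\equiv\{f\mid u\in U\mbox{ whenever }|u-\mu_f|\le\delta\}.
\end{equation}
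Thus $\Delta_0$ consists of all distributions whose mean lies in the capacity region.

The \emph{one-item model} has an integer capacity $\kappa$ with $1\le\kappa<\bar d$, cost rates $h,b>0$, and
\begin{equation}\label{one}
\cD=\{0,1,\dots,\bar d\},\quad \cK=\R\times[0,\kappa],\quad \ell(x,u)=hx^++bx^-,\quad x_1=0.
\end{equation}
Apart from the capacity, and a shift of one period in the charging of costs, it is the backlogging model of \cite{KYZ15}.

For a network, let activity levels $a$ range over a polytope $\mathcal A\ni0$ that expresses the resource limits. They use up intermediate goods $Pa\ge0$ and change stocks by $Ra$, where $(Ra)_I\ge-Pa$. Measure intermediate stocks relative to a level $s^0$ with $s^0\ge Pa$ for all $a\in\mathcal A$. Then
\[
\cK=\{(x,Ra)\mid a\in\mathcal A,\ Pa\le x_I+s^0\},\qquad U=R\mathcal A.
\]
Positive holding and backlogging rates and linear activity costs give (A1), after a constant is added to $\ell$. Condition (A3) says that empty buffers can be filled to $s^0$. This covers flexible plants and serial, assembly, and distribution systems, with lead times represented by chains of buffers. Production quantities are divisible.

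For a distribution $g$ on $\cD$, define
\begin{equation}\label{bellman}
(\cB_gV)(x)\equiv\min_u\Big\{\ell(x,u)+\sum_dg(d)V(x+u-d)\Big\},\qquad V^g_0\equiv0,\qquad V^g_m\equiv\cB_gV^g_{m-1}.
\end{equation}
So $V^g_m$ is the least expected $m$-period cost when $g$ is known. The regret of an adaptive, possibly randomized, policy $\pi$ is
\begin{equation}
R^T_f(\pi)\equiv\E_f\Big[\sum_{t=1}^T\ell(x_t,u_t)\Big]-V^f_T(x_1).
\end{equation}

Fix any minimizer $u^g_m(x)$ in the definition of $V^g_m(x)$. The \emph{$(g,M)$-plan} uses the rules $u^g_M,u^g_{M-1},\dots,u^g_1$ in turn. Our policy $\hat\pi$ works in epochs $n=1,2,4,\dots$, where epoch $n$ consists of periods $n,\dots,2n-1$. At the start of the epoch, it forms the estimate
\begin{equation}\label{estimate}
g_n(d)\equiv\frac{1+\sum_{t<n}{\bf 1}(D_t=d)}{n-1+|\cD|}.
\end{equation}
It then carries out the first $n$ steps of the $(g_n,4n)$-plan from the current state.

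Ties may be broken in any way. In model~(\ref{one}), each $V^g_m$ has integer breakpoints, so $\hat\pi$ can be taken to order whole units. Without the capacity, it would order up to the newsvendor quantile of its estimate, as the policy of \cite{KYZ15} does.

Below, $C$ and $c$ are positive constants that may change from line to line. In Section~\ref{slack} they depend only on $L$. In Section~\ref{universal} they may also depend on $|\cD|$. A constant $C_q$ may further depend on a moment order $q\ge1$.

\section{Slack-affected Bound}\label{slack}

We first bound the loss from following a plan made for $g$ when demand obeys a nearby $f$. Fix $\delta\in(0,1]$ and put $\tau\equiv\lceil\delta^{-2}\rceil$. In this section, time is counted from $0$ at the start of a plan.

It helps to let the distribution vary over time. Let $W_0=0$ and $W_m=\cB_{f_m}W_{m-1}$. We call $(W_m)$ a \emph{$\delta$-sequence} when every $f_m$ is in $\Delta_\delta$. Each $W_m$ is polyhedral convex and finite on $\cS$. Polyhedral convex functions have subgradients wherever they are finite, and obey the sum and chain rules there (Rockafellar \cite{R70}, Theorems 23.8--23.10).

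Take a shadow price $p\in\partial W_m(x)$, with $m\ge1$, and any optimal action $u$. Then $(p,0)$ is a subgradient at $(x,u)$ of the function minimized in~(\ref{bellman}). Hence there are next-period prices $p'(d)\in\partial W_{m-1}(x+u-d)$, for $d\in\cD$, whose mean $\bar p$ under $f_m$ satisfies
\begin{equation}\label{euler}
(p-\bar p,\,-\bar p)\in\partial\ell(x,u).
\end{equation}
We measure prices by
\[
|p|_+\equiv\max\{p\cdot z\mid z\in\cX,\ |z|\le1\}=(|p_F|^2+|p_I^+|^2)^{1/2}.
\]
By (A1), (A2), and~(\ref{euler}), we have $|p-\bar p|_+\le L$. Therefore
\begin{equation}\label{sub}
|p|_+\le|\bar p|_++L\le\E|p'|_++L.
\end{equation}
Let $\sigma^2\equiv\E|p'_F-\bar p_F|^2$. Since $\E|p'|_+^2\ge|\bar p|_+^2+\sigma^2$, we also have
\begin{equation}\label{var}
\sigma^2\le\E|p'|_+^2-|p|_+^2+2L|\bar p|_++L^2.
\end{equation}
By~(\ref{sub}) and induction, $|p|_+\le Lm$. So $W_m$ is $Lm$-Lipschitz in $x_F$. It follows that, for any $f$ and $g$,
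\begin{equation}\label{crude}
|V^f_m(x)-V^g_m(x)|\le Cm^2\|f-g\|_1.
\end{equation}

With slack, the bounds no longer depend on the horizon.

\begin{proposition}\label{values}
For every $\delta$-sequence, all $m,s\ge0$, $x\in\cS$, and $p\in\partial W_m(x)$,
\begin{itemize}
\item[(a)] $-C\delta^{-3}\le W_m(x)-W_m(0)\le C(\delta^{-3}+|x|^2/\delta)$;
\item[(b)] $|p|_+\le C(\delta^{-2}+|x|/\delta)$;
\item[(c)] $-C\delta^{-3}\le W_{m+s}(0)-W_m(0)\le C(\delta^{-3}+s/\delta)$.
\end{itemize}
\end{proposition}

Appendix~\ref{appA} contains the proofs for this section. This one applies a maximum principle to $p\cdot x-c\delta|p|_+^2$. The first term is the Lyapunov function of turnpike theory (Cass and Shell \cite{CS76}). The second is in the spirit of Bernstein's gradient estimates for elliptic equations.

Next we need plans to remain stable under a wrong distribution. We measure how far a state is from the normal operating range by
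\begin{equation}
w_g(x)\equiv1+\delta^3V^g_\tau(x).
\end{equation}
By~(\ref{crude}), $w_f\le Cw_g$ whenever $\|f-g\|_1\le\delta$. We write $w$ for $w_g$.

\begin{proposition}\label{stable}
Let $g\in\Delta_\delta$ and $x\in\cS$.
\begin{itemize}
\item[(a)] We have $w(0)\le C$. Every $\delta$-sequence with all $\|f_j-g\|_1\le\delta$ satisfies
\[|W_m(x)-W_m(0)|\le C\delta^{-3}w(x)^2.\]
\item[(b)] Every $p\in\partial V^g_m(x)$ has $|p|_+\le C\delta^{-2}w(x)$. The numbers $V^g_{m-1}(x+u^g_m(x)-d)$, for $d\in\cD$, differ from one another by at most $C\delta^{-2}w(x)$.
\item[(c)] Let $\|f-g\|_1\le c\delta$ and $z\equiv(1+\delta^3|V^g_M(x)-V^g_M(0)|)^{1/2}$. Along the $(g,M)$-plan from $x$, for $t\le M-\tau$,
\[\E_f[w(x_t)^q]\le C_q\big(1+(z-c\delta^2t)^+\big)^{2q}\le C_q\,w(x)^{2q}.\]
\end{itemize}
\end{proposition}

Now take a function $s$ on $\cD$ with $\E_gs=0$. Along the $(g,M)$-plan from $x$, define
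\begin{equation}\label{S}
S_m(s)\equiv\sum_{t<m}a_t(s),\qquad a_t(s)\equiv\sum_dg(d)s(d)V^g_{M-t-1}(x_t+u_t-d).
\end{equation}
Suppose $f=g\cdot(1+s)$ is a distribution. Put $\chi=\chi(f,g)\equiv(\E_gs^2)^{1/2}$, which is at least $\|f-g\|_1$. Telescoping~(\ref{bellman}) gives
\begin{equation}\label{tele}
\E_f\Big[\sum_{t<m}\ell(x_t,u_t)+V^g_{M-m}(x_m)\Big]=V^g_M(x)+\E_fS_m(s).
\end{equation}
The least value that any policy can give the left-hand side is $(\cB_f^mV^g_{M-m})(x)$. Convexity bounds this value from below in almost the same terms.

\begin{proposition}\label{tangent}
For $g\in\Delta_\delta$ and $m\le M-\tau$,
\[(\cB_f^mV^g_{M-m})(x)\ge V^g_M(x)+\E_gS_m(s)-C\,w(x)^2\,\frac{\chi\cdot(m+\tau)}{\delta}.\]
\end{proposition}

Here is where a factor $\delta$ is gained. Prices are of size $\delta^{-2}$, but by~(\ref{var}) their one-period fluctuations average only $\delta^{-1}$. Only the fluctuations enter the error term. We see this by combining a maximal coupling with a subgradient inequality, a device familiar from Marton's work on concentration \cite{M96}.

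It remains to compare $\E_fS_m$ with $\E_gS_m$. Write $\sd_g$ for standard deviation under $g$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of $m$ demands, gives
\begin{equation}\label{change}
|\E_fY-\E_gY|\le\sqrt{(1+\chi^2)^m-1}\,\sd_g(Y)\le2\chi\sqrt m\,\sd_g(Y)\qquad\mbox{if }m\chi^2\le1,
\end{equation}
for every function $Y$ of these demands. Proposition~\ref{stable} bounds $\sd_g(S_m(s))$ only by order $m\delta^{-2}$ when $\E_gs^2\le1$. To improve on this, one would normally ask that the optimally controlled network mix within about $\tau$ periods. No such fact is available. The next result does without it. Let
\begin{equation}
\Psi(m)\equiv\delta^{-3}\ln^2(2+\delta^2m)+\sqrt m/\delta.
\end{equation}

\begin{proposition}\label{fluct}
For $g\in\Delta_{2\delta}$, $1\le m\le M-\tau$, and $s$ with $\E_gs=0$ and $\E_gs^2\le1$,
\[\sd_g(S_m(s))\le C\,w(x)^4\sqrt m\;\Psi(m).\]
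\end{proposition}

This is the central step. Suppose two starting states gave very different values of $\E_gS_m$. By Proposition~\ref{tangent} and~(\ref{tele}), a small tilt of $g$ would then make one state much costlier than the other, which Proposition~\ref{stable}(a) forbids. The error in this reasoning is, by~(\ref{change}), a small multiple of $\sd_g(S_m)$. In the other direction, $\sd_g(S_m)$ is controlled by the influence of starting states on sums of dyadic lengths. For that we use the dyadic martingale decomposition associated with the Maxwell--Woodroofe condition \cite{MW00,PU05}. The two inequalities together bound both quantities.

\begin{theorem}\label{sensitivity}
Let $g\in\Delta_{2\delta}$, $\chi=\chi(f,g)\le c\delta$, $1\le n\le M-\tau$, and $B\equiv1+n\chi^2$. Along the $(g,M)$-plan from $x$,
\[\E_f\Big[\sum_{t<n}\ell(x_t,u_t)\Big]-V^f_n(0)\le C\,w(x)^8\,B\,\Psi(n/B).\]
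\end{theorem}

For $x=0$ and $n\ge\chi^{-2}$, the loss per period is thus at most $C[\chi/\delta+\chi^2\delta^{-3}\ln^2(2+\delta/\chi)]$. Given $L$, the constant does not depend on the number of stock points, constraints, or demand levels.

\section{Universal Bound}\label{universal}

Theorem~\ref{sensitivity} requires the estimation error to be small relative to the slack. The policy $\hat\pi$ does not know the slack, and during the first $\delta^{-2}$ periods its estimate may well describe an overloaded network. We therefore need a bound that assumes no slack. Let $K_n$ be the cost incurred in epoch $n$, and put
\[\chi_n\equiv\chi(f,g_n),\qquad Y_n\equiv n^{-3/2}\,V^{g_n}_{4n}(x_n).\]

\begin{proposition}\label{early}
For every $f\in\Delta_0$ and every epoch $n$ of $\hat\pi$, the $q$-th moments of $n\chi_n^2$, $Y_n$, and $n^{-3/2}K_n$ are at most $C_q$.
\end{proposition}

See Appendix~\ref{appB} for this section's proofs. They explain the planning horizon $4n$. At the end of an epoch, $3n$ periods of the old plan remain, and the new plan has $8n$ periods. Inherited costs can thereby grow by the factor $8/3$. Their natural scale grows by the larger factor $2^{3/2}$, so early mistakes die out.

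Once $n$ is well above $\delta^{-2}$, the estimate is accurate with high probability. One epoch with an accurate estimate returns the state to the normal range, and Theorem~\ref{sensitivity} applies to the next epoch. This leads to our main result.

\begin{theorem}\label{upper}
There is a constant $C$, depending only on $L$ and $|\cD|$, with the following property. For all $T\ge1$ and $f\in\Delta_0$, we have $R^T_f(\hat\pi)\le CT^{3/2}$. Moreover, for all $\delta\in(0,1]$,
\[\sup_{f\in\Delta_\delta}R^T_f(\hat\pi)\le C\cdot\min\Big\{T^{3/2},\ \frac{\ln^3(2+\delta^2T)}{\delta^3}+\frac{\sqrt T}{\delta}\Big\}.\]
\end{theorem}

In particular, at any fixed positive slack, every network of Section~\ref{problem} has regret $O(\sqrt T)$ against its exact optimal policy, with no logarithmic factor.

\section{Lower Bound}\label{lower}

We now show that all three regimes are real. Consider model~(\ref{one}), with fractional orders allowed, and write $\ell(x)=hx^++bx^-$. In this section, constants depend only on $h$ and $b$.

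Let $f_\theta$ be the law of $\kappa-\epsilon$, where $\epsilon=\pm1$ has a small mean $\theta>0$. Then $f_\theta\in\Delta_\theta$, and we write $\E_\theta$ for expectation under $f_\theta$. With $z_t\equiv x_t+u_t-\kappa$, we have
\[z_t\le x_t,\qquad x_{t+1}=z_t+\epsilon_t,\]
and $x_t-z_t$ is the capacity left idle. Define
\begin{equation}\label{threshold}
r\equiv\frac{1-\theta}{1+\theta},\qquad s_\theta\equiv\frac{\ln(1+b/h)}{\ln(1/r)},\qquad y_\theta\equiv\lfloor s_\theta\rfloor.
\end{equation}
Let $N$ be independent of $\epsilon$, with $\Pp[N\ge j]=r^j$ for $j=0,1,\dots$. For an integer $s$, the rule $z_t=x_t\wedge s$ has long-run cost $\rho(s)\equiv\E_\theta\ell(s-N+\epsilon)$. Its minimum $\rho^*$ is attained at $y_\theta$, as checked in Appendix~\ref{appC}.

Let $H_\theta$ vanish on $[y_\theta,\infty)$, be linear between integers, and satisfy
\[H_\theta(a-1)-H_\theta(a)=(\rho(a-1)-\rho^*)/\theta\qquad\mbox{for integers }a\le y_\theta.\]
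Put
\begin{equation}\label{gap}
G_\theta(z)\equiv\E_\theta[\ell(z+\epsilon)+H_\theta(z+\epsilon)]-\rho^*,\qquad\Gamma_\theta(x,z)\equiv G_\theta(z)-H_\theta(x).
\end{equation}
The function $\Gamma_\theta$ charges for holding stock above $y_\theta$ and for idling below it.

\begin{proposition}\label{gaps}
For small $\theta$, we have $\Gamma_\theta(x,z)\ge0$ whenever $z\le x$. For every policy $\pi$, there is an adaptive rule for choosing $z_t\le x_t$, not depending on $\theta$, along which $\E_\theta[(x_t^-)^2]\le C\theta^{-2}$ and
\[R^T_{f_\theta}(\pi)\ge\sum_{t=1}^{T-1}\E_\theta[\Gamma_\theta(x_t,z_t)]-C\theta^{-3}.\]
\end{proposition}

In $n$ periods, about $n\theta$ units of capacity must either be left idle or go into stock. So a firm that cannot tell two nearby values of $\theta$ apart must pay under one of them. For $\delta^{-2}\ll n\ll\delta^{-4}$, the uncertainty in $y_\theta$ spans many units, and each doubling of time costs order $\delta^{-3}$. Later only two adjacent levels are in doubt, and the choice between them costs order $\sqrt T/\delta$.

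\begin{theorem}\label{lowerthm}
In model~(\ref{one}), there are $c,\delta_0,T_0>0$ such that, for $0<\delta\le\delta_0$, $T\ge T_0$, and every policy $\pi$, even one that knows $\delta$ and $T$,
\[\sup_{f\in\Delta_\delta}R^T_f(\pi)\ge c\cdot\min\Big\{T^{3/2},\ \frac{\ln(2+\delta^2T)}{\delta^3}+\frac{\sqrt T}{\delta}\Big\}.\]
\end{theorem}

Both proofs are in Appendix~\ref{appC}. Together with Theorem~\ref{upper}, this gives the minimax regret of the one-item model. It is $\Theta(T^{3/2})$ for $T\le\delta^{-2}$ and $\Theta(\sqrt T/\delta)$ for $T\ge\delta^{-4}\ln^6(1/\delta)$. In between, the two bounds differ by at most order $\ln^2(2+\delta^2T)$. Up to this factor, no network of Section~\ref{problem} has a worse dependence on $\delta$ and $T$ than a single item.

\section{Concluding Remarks}\label{conclusions}

We have found how the cost of learning scales with the horizon and the capacity slack, and shown that certainty equivalence achieves this scaling in general networks. The squared-logarithm gap in the middle regime remains open. It enters only through Proposition~\ref{fluct}.

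The results have limits. They concern information, and the dynamic program that $\hat\pi$ solves can be large. The lower bound is for one item, so particular networks may be easier. Our slack is the distance to the whole boundary of $U$. It therefore counts a nearly zero demand as a tight case, which \cite{KYZ15} suggests is pessimistic. We have also left aside overloaded networks and censored demand.

Finally, convexity is used throughout. Whether the term $\sqrt T/\delta$ survives setup costs, or indivisible quantities in networks whose optimal plans are not integral, is a natural next question.

\newpage
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{slack}}\label{appA}

We begin with two tools. The first is a drift bound of the type in Hajek \cite{H82}, with constants free of $\delta$. The symbol $\E_t$ denotes expectation given the past at time $t$.

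\begin{lemma}\label{drift}
Let $Z_t\ge0$ and $\xi_t$ be adapted, with $Z_0$ deterministic. Suppose that, for some $C_0\ge1$, we have $Z_{t+1}\le Z_t+\xi_{t+1}$ and $|\xi_{t+1}|\le C_0\delta$, and that $\E_t\xi_{t+1}\le-\delta^2/C_0$ whenever $Z_t\ge C_0$. Then
\[\E Z_t^q\le C_q\big(1+(Z_0-c\delta^2t)^+\big)^q,\]
where $c=1/(2C_0)$ and $C_q$ depends only on $C_0$ and $q$.
\end{lemma}

\noindent{\bf Proof: }Let $\varphi(z)=\cosh(\gamma(z-C_0)^+)$. This function is nondecreasing and continuously differentiable, with $\varphi'\ge\gamma(\varphi-1)$ and $\varphi''\le\gamma^2\varphi$. Also, $\varphi'=0$ for $z\le C_0$. Taylor's formula gives
\[\E_t\varphi(Z_{t+1})\le\varphi(Z_t)-2c\gamma\delta^2(\varphi(Z_t)-1)+\tfrac12\gamma^2C_0^2\delta^2e^{\gamma C_0}\varphi(Z_t).\]
For a small $\gamma$ depending on $C_0$, this is at most $(1-c\gamma\delta^2)\varphi(Z_t)+2c\gamma\delta^2$. Hence $\E\varphi(Z_t)\le2+\exp(\gamma(Z_0-c\delta^2t))$. So $Z_t-(Z_0-c\delta^2t)^+$ has an exponential upper tail with constants depending only on $C_0$. \qed

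The second tool is the \emph{averaged plan}. Let $(\bar x_t,\bar u_t)$ be the means under $g$ of the states and actions of the $(g,m)$-plan from $x$. By convexity, these pairs are feasible, and the costs $\bar\ell_t\equiv\ell(\bar x_t,\bar u_t)$ satisfy
\begin{equation}\label{avg}
\sum_{t<m}\bar\ell_t\le V^g_m(x),\qquad |\bar x_{t^*}|/L\le\bar\ell_{t^*}\le V^g_m(x)/m,
\end{equation}
where $t^*<m$ minimizes $\bar\ell_t$. If the actions $\bar u_t$ are applied regardless of demand, the state at time $t$ is $\bar x_t-\sum_{i<t}(D_i-\mu_g)$. By (A2), they remain feasible.

\medskip
\noindent{\bf Proof of Proposition~\ref{values}: }\emph{Step 1: prices on $\cX$.} Use the notation of~(\ref{euler}), with $\mu=\mu_{f_m}$ and $x'=x+u-D$. The action $u^0=\mu-\delta\bar p/|\bar p|$ lies in $U$, where $0/0=0$. Thus $\ell(0,u^0)\le L$. The subgradient inequality from~(\ref{euler}), evaluated at $(0,u^0)$, gives
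\begin{equation}\label{valueloss}
\bar p\cdot(x+u-\mu)-p\cdot x\le L-|x|/L-\delta|\bar p|.
\end{equation}
Since $D$ vanishes on $I$, we have $\E[p'\cdot x']\le\bar p\cdot(x+u-\mu)+L\sigma$.

Let $\Lambda(x,p)=p\cdot x-\eta|p|_+^2$ with $\eta=\delta/(4L)$. Combine the last two inequalities with~(\ref{var}) and $L\sigma-\eta\sigma^2\le L^3/\delta$. We obtain
\begin{equation}\label{maxp}
\E\Lambda(x',p')-\Lambda(x,p)\le C/\delta-|x|/L-\delta|\bar p|/2.
\end{equation}
Suppose the right-hand side is positive. Then $|x|\le C/\delta$ and $|\bar p|\le C\delta^{-2}$, so (\ref{sub}) and~(\ref{valueloss}) give $\Lambda(x,p)\ge-C\delta^{-3}$. Otherwise, $\Lambda(x,p)\ge\E\Lambda(x',p')$. At $m=0$ we have $p=0$. By induction, $\Lambda(x,p)\ge-C\delta^{-3}$ for all $m$, all $x\in\cS$, and all $p\in\partial W_m(x)$.

For $x\in\cX$ we have $p\cdot x\le|p|_+|x|$, and so (b) holds on $\cX$. By convexity,
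\begin{equation}\label{move}
W_m(x)\le W_m(z)+C(\delta^{-2}+|x|/\delta)\,|x-z|\qquad\mbox{if }x\in\cX,\ z\in\cS,\ x-z\in\cX.
\end{equation}

\emph{Step 2: a reference policy.} Start at $0$, and use $u_F=\mu_F-(\delta/2)x_F/|x_F|$, where $\mu$ is the current mean demand. Any $u_I\ge0$ with $|u_I|\le\delta/2$ may accompany it, and the state stays in $\cX$. We have $\E|x'_F|^2\le(|x_F|-\delta/2)^2+L^2$. Hence $\E|x'_F|\le|x_F|-\delta/4$ when $|x_F|\ge C/\delta$. Lemma~\ref{drift}, applied to $\delta|x_F|$, gives $\E|x_F|^2\le C\delta^{-2}$ at all times.

With $u_I=0$, the expected cost of each period is therefore at most $C_1/\delta$ for a constant $C_1$. Together with~(\ref{move}) at $z=0$, this proves the upper bound in (c).

\emph{Step 3: the lower bounds.} Let $\bar x_t$ be the mean state along an optimal policy for $W_m(x)$. By Jensen's inequality, for $t\le m$,
\begin{equation}\label{jensen}
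W_m(x)\ge\sum_{i<t}|\bar x_i|/L+W_{m-t}(\bar x_t).
\end{equation}
Put $\tau'=\lceil2LC_1\delta^{-2}\rceil$. Let $t$ be the first time in $[\tau',m]$ with $|\bar x_t|\le LC_1/\delta$. If there is none, then $W_m(x)\ge(m-\tau')^+C_1/\delta$ and $W_m(0)\le mC_1/\delta$, which suffices.

Otherwise, run the reference policy for $t$ periods. Use $u_I=0$ at first, and $u_I=(\bar x_t)_I^+/\tau'$ in the last $\tau'$ periods. The final state $x'$ satisfies $x'\in\cX$, $x'-\bar x_t\in\cX$, and $\E|x'|^2\le C\delta^{-2}$. By~(\ref{move}) and~(\ref{jensen}),
\[W_m(0)\le(t-\tau')C_1/\delta+C\delta^{-3}+W_{m-t}(\bar x_t)\le W_m(x)+C\delta^{-3}.\]
This is the lower bound in (a). Since $W_{m+s}(0)\ge\inf_{\cS}W_m$, the one in (c) follows.

\emph{Step 4: general states.} By (A3), from $x\in\cS$ we reach within $L$ periods a state in $\cX$ of norm at most $|x|+C$, unless the horizon ends first. This costs at most $C(1+|x|)$. Now~(\ref{move}) at $z=0$ and (c) give the upper bound in (a).

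Finally, take any $z\in\cX$ with $|z|=|x|+1/\delta$. By (a), $p\cdot z\le W_m(x+z)-W_m(x)\le C|z|^2/\delta$. This proves (b) on all of $\cS$. \qed

\noindent{\bf Proof of Proposition~\ref{stable}: }Write $V_m$ for $V^g_m$.

\emph{Part (a).} Proposition~\ref{values}(c) gives $w(0)\le C$. Follow the averaged $(g,\tau)$-plan from $x$ for $t^*\wedge m$ periods, with demands drawn from $f_m,f_{m-1},\dots$. Their means are within $L\delta$ of $\mu_g$, so $\E|x_t-\bar x_t|^2\le C\tau$. By~(\ref{avg}), the cost incurred is at most
\[V_\tau(x)+C\tau^{3/2}\le C\delta^{-3}w(x).\]
If $m\le t^*$, this bounds $W_m(x)$. If $m>t^*$, then~(\ref{avg}) also gives $\E|x_{t^*}|^2\le C\delta^{-2}w(x)^2$. Proposition~\ref{values}(a),(c) then bounds the remaining cost by $W_m(0)+C\delta^{-3}w(x)^2$. The bound from below is in Proposition~\ref{values}(a).

\emph{Part (b).} Let $C_2$ be the constant in Proposition~\ref{values}(c), and put
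\[\lambda_m=\min_{0\le j\le m}\{V_j(0)+C_2(m-j)/\delta\}.\]
Then $V_m(0)-C_2\delta^{-3}\le\lambda_m\le V_m(0)$ and $\lambda_m\le\lambda_{m-1}+C_2/\delta$. Define $Z_m(x)>0$ by
\[Z_m(x)^2=C_3+\delta^3(V_m(x)-\lambda_m).\]
Proposition~\ref{values}(a) lets us choose the constant $C_3$ so that $Z_m\ge1$. The same result and part (a) above give
\begin{equation}\label{Zup}
Z_m(x)\le C\min\{w(x),\,1+\delta|x|\}.
\end{equation}
For $u=u^g_m(x)$ and $x'=x+u-D$, equation~(\ref{bellman}) gives
\begin{equation}\label{Zstep}
\delta^3\ell(x,u)+\E_gZ_{m-1}(x')^2\le Z_m(x)^2+C\delta^2.
\end{equation}
Summing along the $(g,m)$-plan, we get for $n\le m$
\begin{equation}\label{Zsum}
\sum_{t<n}\E_g\ell(x_t,u_t)\le\delta^{-3}Z_m(x)^2+Cn/\delta.
\end{equation}
Taking $n=\tau$ shows that
\begin{equation}\label{Zlow}
w(x)\le CZ_m(x)^2\qquad\mbox{for }m\ge\tau.
\end{equation}

Let $p\in\partial V_m(x)$ and $n=\lceil\delta^{-2}Z_m(x)\rceil$. If $n>m$, then $|p|_+\le Ln$. Otherwise, use~(\ref{euler}) to extend $p_0=p$ to prices $p_t$ along the plan. By~(\ref{sub}), $|p|_+\le\E_g|p_t|_++Lt$. Average this over $t<n$, and use Proposition~\ref{values}(b), (A1), and~(\ref{Zsum}). We get
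\[|p|_+\le Ln+C\delta^{-2}+C\delta^{-4}Z_m(x)^2/n.\]
In both cases,
\begin{equation}\label{pZ}
|p|_+\le C\delta^{-2}Z_m(x).
\end{equation}
Consequently every $Z_m$ is $C\delta$-Lipschitz in $x_F$. So the possible values of $Z_{m-1}(x')$ lie within $C\delta$ of one another. By~(\ref{Zstep}), they are all at most $CZ_m(x)$. Therefore
\begin{equation}\label{osc}
\max_{d,d'}|V_{m-1}(x+u-d)-V_{m-1}(x+u-d')|\le C\delta^{-2}Z_m(x).
\end{equation}
Part (b) follows from~(\ref{Zup}),~(\ref{pZ}), and~(\ref{osc}).

\emph{Part (c).} Write $Z=Z_m(x)$ and $Z'=Z_{m-1}(x')$. By (A1) and~(\ref{Zup}), $\delta\ell(x,u)\ge cZ-C$. By~(\ref{osc}), replacing $g$ with $f$ in~(\ref{Zstep}) adds at most $C\delta Z\|f-g\|_1$. So, when $\|f-g\|_1$ is a small enough multiple of $\delta$,
\[\E_fZ'^2\le Z^2+\delta^2(C-cZ).\]
Since $Z'\le Z+(Z'^2-Z^2)/(2Z)$, we have $Z'\le Z+\xi$, where
\[\xi=\frac{\delta^2(C-cZ)+Z'^2-\E_fZ'^2}{2Z}.\]
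By~(\ref{osc}), $|\xi|\le C\delta$. Also, $\E_f\xi\le-c\delta^2/4$ once $Z$ exceeds a constant. Apply Lemma~\ref{drift} to $Z_{M-t}(x_t)$, whose initial value is at most $z+C$. Then use~(\ref{Zlow}). The last inequality in (c) holds because $z\le Cw(x)$ by (a). \qed

\noindent{\bf Proof of Proposition~\ref{tangent}: }Let $(D_t,\tilde D_t)$ be independent copies of a maximal coupling of $g$ and $f$. Thus
\begin{equation}\label{couple}
\Pp[D_t=d\ne\tilde D_t]+\Pp[\tilde D_t=d\ne D_t]=|f(d)-g(d)|.
\end{equation}
Let $(x_t,u_t)$ be the $(g,M)$-plan driven by the $D_t$. By~(\ref{euler}), it has prices $p_t\in\partial V^g_{M-t}(x_t)$ with $p_{t+1}=p'_t(D_t)$. Denote the associated means and variances by $\bar p_t$ and $\sigma_t^2$. Let $(\tilde x_t,\tilde u_t)$, driven by the $\tilde D_t$, be optimal for $(\cB_f^mV^g_{M-m})(x)$. Put $e_t=\tilde x_t-x_t$.

The vector $e_t+\tilde u_t-u_t=e_{t+1}+\tilde D_t-D_t$ is known at time $t$. So~(\ref{euler}) gives
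\begin{align*}
\ell(\tilde x_t,\tilde u_t)-\ell(x_t,u_t)&\ge p_t\cdot e_t-\bar p_t\cdot(e_t+\tilde u_t-u_t)\\
&=p_t\cdot e_t-\E_t[p_{t+1}\cdot e_{t+1}]-\E_t[p_{t+1}\cdot(\tilde D_t-D_t)].
\end{align*}
Also, $e_0=0$ and $V^g_{M-m}(\tilde x_m)-V^g_{M-m}(x_m)\ge p_m\cdot e_m$. Summing, we obtain
\begin{equation}\label{dual}
(\cB_f^mV^g_{M-m})(x)-V^g_M(x)\ge-\sum_{t<m}\E[p'_t(D_t)\cdot(\tilde D_t-D_t)].
\end{equation}

With $y_t=x_t+u_t$, convexity gives
\[a_t(s)=\E_t[V^g_{M-t-1}(y_t-\tilde D_t)-V^g_{M-t-1}(y_t-D_t)]\le-\E_t[p'_t(\tilde D_t)\cdot(\tilde D_t-D_t)].\]
By~(\ref{couple}) and the Cauchy--Schwarz inequality,
\[\E_t\big|(p'_t(\tilde D_t)-p'_t(D_t))\cdot(\tilde D_t-D_t)\big|\le2L\sum_d|f(d)-g(d)|\cdot|(p'_t(d)-\bar p_t)_F|\le2L\chi\sigma_t.\]
Hence the right-hand side of~(\ref{dual}) is at least $\E_gS_m(s)-2L\chi\sum_{t<m}\E_g\sigma_t$.

By Proposition~\ref{stable}(b),(c), we have $\E_g|p_t|_+^2\le C\delta^{-4}w(x)^4$ for $t\le m$. Summing~(\ref{var}) therefore gives
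\[\sum_{t<m}\E_g\sigma_t^2\le C(m+\tau)\delta^{-2}w(x)^4.\]
One more use of the Cauchy--Schwarz inequality yields $\sum_{t<m}\E_g\sigma_t\le C(m+\tau)w(x)^2/\delta$. \qed

\noindent{\bf Proof of Proposition~\ref{fluct}: }Here $\|\cdot\|_2$ is the $L^2$ norm under $g$. By Proposition~\ref{stable}(b),(c), every $s''$ with $\E_gs''=0$ satisfies
\begin{equation}\label{trivial}
\|S_m(s'')\|_2\le Cm\delta^{-2}w(x)^2\,\E_g|s''|.
\end{equation}
Let $A_{M,m}(x)$ be the value of $\E_gS_m(s)$ for the $(g,M)$-plan from $x$. Define
\[\omega_j=\sup_{M\ge2^j+\tau}\ \sup_{x\in\cS}\frac{|A_{M,2^j}(x)-A_{M,2^j}(0)|}{w(x)^2},\qquad\Omega_j=\sum_{i=0}^j2^{-i/2}\omega_i.\]
By~(\ref{trivial}),
\begin{equation}\label{omega0}
\omega_j\le C2^j\delta^{-2}.
\end{equation}

\emph{Step 1: means control fluctuations.} Consider the $(g,M)$-plan from $x$, and a window of $2^j$ consecutive times in $[0,M-\tau)$. For $i\le j$, cut the window into blocks of length $2^i$. Let $\Sigma_i$ be the sum of $A_{M-t,2^i}(x_t)$ over the starting times $t$ of these blocks. Since $a_t(s)$ is a function of $x_t$, the quantity $\Sigma_0$ is the sum of $a_t(s)$ over the window.

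By the Markov property, $\Sigma_i-\Sigma_{i+1}$ is the sum, over the starting times $t$ of every second block, of
\[A_{M-t,2^i}(x_t)-\E_{t-2^i}[A_{M-t,2^i}(x_t)].\]
These $2^{j-i-1}$ terms are orthogonal. Each has norm at most
\[\|A_{M-t,2^i}(x_t)-A_{M-t,2^i}(0)\|_2\le\omega_i\|w(x_t)^2\|_2\le C\omega_iw(x)^4.\]
Likewise, $\Sigma_j$ is within $C\omega_jw(x)^4$ of a constant in this norm. Therefore
\begin{equation}\label{MW}
\sd_g(\Sigma_0)\le Cw(x)^4\,2^{j/2}\,\Omega_j.
\end{equation}

\emph{Step 2: fluctuations control means.} Let $m=2^j\ge\tau$ and $M\ge m+\tau$. Take $0<\eta\le1/L$, and put $r=\eta/\sqrt m\le\delta/L$. Let $s'$ be the function $s\cdot{\bf 1}(|s|\le1/(2r))$ minus its mean under $g$. Then
\[|s'|\le1/r,\qquad\E_gs'^2\le1,\qquad\E_g|s-s'|\le4r.\]
Thus $f_\pm=g\cdot(1\pm rs')$ are distributions with $\chi(f_\pm,g)\le r$. Their means are within $Lr\le\delta$ of $\mu_g$, so they lie in $\Delta_\delta$.

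Let $W^\pm=\cB_{f_\pm}^mV^g_{M-m}$. Each is the $M$-th term of a $\delta$-sequence to which Proposition~\ref{stable}(a) applies. Let $A'(x)=\E_gS_m(s')$ for the plan from $x$, and let $v=\sd_g(S_m(s'))$ for the plan from $0$. Use Proposition~\ref{tangent} at $x$, and use~(\ref{tele}) and~(\ref{change}) at $0$. We obtain
\begin{align*}
W^\pm(x)&\ge V^g_M(x)\pm rA'(x)-Crm\,w(x)^2/\delta,\\
W^\pm(0)&\le V^g_M(0)\pm rA'(0)+2r\eta v.
\end{align*}
Subtract, and apply Proposition~\ref{stable}(a) to both $W^\pm$ and $V^g_M$. The two signs together give
\[|A'(x)-A'(0)|\le Cw(x)^2\,(\delta^{-3}/r+m/\delta)+2\eta v.\]
By~(\ref{trivial}), passing from $s'$ back to $s$ changes $A'(x)$, $A'(0)$, and $v$ by at most $Cmr\delta^{-2}w(x)^2$. Since $mr\le1/r$, this is absorbed by the first term. Bounding the standard deviation by~(\ref{MW}) at $x=0$, we conclude that
\begin{equation}\label{self}
2^{-j/2}\omega_j\le C_4\big(\delta^{-3}/\eta+2^{j/2}/\delta+\eta\,\Omega_j\big)\qquad\mbox{for }2^j\ge\tau,
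\end{equation}
with a constant $C_4\ge L$ that does not depend on $\eta$.

\emph{Step 3: combining the two.} Fix $J$ and put $\lambda=\log_2(2+\delta^22^J)$. At most $2\lambda$ indices $j\le J$ have $2^j\ge\tau$. Sum~(\ref{self}) over them, with $\eta=1/(4C_4\lambda)$. By~(\ref{omega0}), the other indices contribute at most $C\delta^{-3}$ to $\Omega_J$. Hence
\[\Omega_J\le C\lambda^2\delta^{-3}+C2^{J/2}/\delta+\Omega_J/2.\]
As $\Omega_J$ is finite by~(\ref{omega0}), it follows that $\Omega_J\le C\Psi(2^J)$.

For a general $m$, cut $[0,m)$ into windows whose lengths are distinct powers of two. Adding the bounds~(\ref{MW}) for these windows proves the proposition. \qed

\noindent{\bf Proof of Theorem~\ref{sensitivity}: }For small $c$, we have $f\in\Delta_\delta$. First let $m\le M-\tau$ satisfy $m\chi^2\le1$. Let $(W_j)$ be the $\delta$-sequence that uses $g$ for $j\le M-m$ and $f$ for larger $j$. Apply~(\ref{tele}),~(\ref{change}), and Propositions~\ref{tangent} and~\ref{fluct}, noting that $S_m(s)$ is linear in $s$. We get
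\begin{equation}\label{block0}
\E_f\Big[\sum_{t<m}\ell(x_t,u_t)+V^g_{M-m}(x_m)\Big]\le W_M(x)+Cw(x)^4\Psi(m).
\end{equation}

We claim that
\begin{equation}\label{subadd}
W_M(0)\le V^f_m(0)+V^g_{M-m}(0)+C\delta^{-3}.
\end{equation}
For $m\le\tau$, this follows from Proposition~\ref{values}(c). Otherwise, follow the $(f,m)$-plan from $0$ for $m-\tau$ periods, at an expected cost of at most $V^f_m(0)$. Proposition~\ref{stable}(c), with $f$ in both roles, shows that the state $x'$ so reached has $\E_fw(x')^2\le C\E_fw_f(x')^2\le C$. By Propositions~\ref{stable}(a) and~\ref{values}(c),
\[\E_fW_{M-m+\tau}(x')\le W_{M-m}(0)+C\delta^{-3}.\]
This proves~(\ref{subadd}).

We also have $W_M(x)\le W_M(0)+C\delta^{-3}w(x)^2$ and $V^g_{M-m}(x_m)\ge V^g_{M-m}(0)-C\delta^{-3}$. So~(\ref{block0}) and~(\ref{subadd}) yield
\begin{equation}\label{block}
\E_f\Big[\sum_{t<m}\ell(x_t,u_t)\Big]\le V^f_m(0)+Cw(x)^4\Psi(m).
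\end{equation}

Now cut the $n$ periods into at most $2B$ blocks, of lengths $m_i\le\min\{n,\chi^{-2}\}\le2n/B$. Apply~(\ref{block}) to each block, conditionally on its starting state. By Proposition~\ref{stable}(c), the expectation of $w^4$ at that state is at most $Cw(x)^8$. Finally, by Proposition~\ref{values}(a),
\[V^f_n(0)\ge\sum_i\inf_{\cS}V^f_{m_i}\ge\sum_iV^f_{m_i}(0)-CB\delta^{-3}.\]
Summing over the blocks completes the proof. \qed

\section{Proofs of Section~\ref{universal}}\label{appB}

\noindent{\bf Proof of Proposition~\ref{early}: }Fix $d\in\cD$. Let $N_d$ count its occurrences before period $n$, and let $\lambda=\E_fN_d$. By~(\ref{estimate}),
\[\frac{n(f(d)-g_n(d))^2}{g_n(d)}\le\frac{(|N_d-\lambda|+|\cD|)^2}{N_d+1}.\]
When $N_d\ge\lambda/2$, this is at most $C+C(N_d-\lambda)^2/(\lambda+1)$, whose moments are bounded by Bernstein's inequality. The opposite event has probability at most $e^{-\lambda/8}$, and on it the ratio is at most $(\lambda+|\cD|)^2$. Summing over $d$ bounds the moments of $n\chi_n^2$.

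Next we show that, for $m'\ge m\ge1$ and $x\in\cS$,
\begin{equation}\label{extend}
V^f_{m'}(x)\le(m'/m)\,V^f_m(x)+Cm'^{3/2}.
\end{equation}
Follow the averaged $(f,m)$-plan until time $t^*$, then enter $\cX$ as in (A3), and thereafter use the action $\mu_f\in U$. At each time $t<m'$, we have $\E_f|x_t-\bar x_{t\wedge t^*}|\le C\sqrt{m'}$. By (A1), the expected cost at time $t$ is at most $\bar\ell_{t\wedge t^*}+C\sqrt{m'}$. The choice of $t^*$ and~(\ref{avg}) give
\[\sum_{t<m'}\bar\ell_{t\wedge t^*}\le V^f_m(x)+(m'-m)\bar\ell_{t^*}\le(m'/m)V^f_m(x).\]
This proves~(\ref{extend}).

Consider a period $t$ of epoch $n$ in which $m$ steps of the plan remain. By~(\ref{bellman}),
\[\ell(x_t,u_t)+V^{g_n}_{m-1}(x_{t+1})-V^{g_n}_m(x_t)\]
would have conditional mean zero under $g_n$. The function $V^{g_n}_{m-1}$ is $4Ln$-Lipschitz in $x_F$. So the displayed quantity has absolute value at most $Cn$, and its conditional mean under $f$ is at most $Cn\chi_n$. Summing over the epoch and using Azuma's inequality, we get
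\begin{equation}\label{epoch}
K_n+V^{g_n}_{3n}(x_{2n})\le n^{3/2}(Y_n+\zeta_n),
\end{equation}
where $\zeta_n\ge0$ and $\E_f\zeta_n^q\le C_q$. By~(\ref{crude}) and~(\ref{extend}),
\[V^{g_{2n}}_{8n}(x_{2n})\le\tfrac83V^{g_n}_{3n}(x_{2n})+Cn^{3/2}+Cn^2(\chi_n+\chi_{2n}).\]
Hence $Y_{2n}\le\frac83\,2^{-3/2}\,Y_n+\zeta'_n$, where $\zeta'_n\ge0$ also has bounded moments. The coefficient of $Y_n$ is less than $1$, and $Y_1\le C$. Minkowski's inequality now bounds the moments of $Y_n$. Those of $n^{-3/2}K_n$ follow from~(\ref{epoch}). \qed

\noindent{\bf Proof of Theorem~\ref{upper}: }Costs are nonnegative. Summing Proposition~\ref{early} over the epochs $n\le T$ therefore gives $R^T_f(\hat\pi)\le CT^{3/2}$.

For the other bound, we may replace $\delta$ by $\delta/3$ and suppose $f\in\Delta_{3\delta}$. Let $n'$ be the number of periods of epoch $n$ within the horizon, and let $K'_n\le K_n$ be their cost. Then
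\begin{equation}\label{sum}
R^T_f(\hat\pi)\le\sum_{{\rm epochs}\ n\le T}\big(\E_fK'_n-\inf_{\cS}V^f_{n'}\big).
\end{equation}
By Proposition~\ref{early}, the epochs with $n<2\tau$ contribute at most $C\delta^{-3}$ in all.

Fix an epoch $n\ge2\tau$, and put $\nu=\delta^2n$. Let $E_n$ be the event $\{\chi_n\le c\delta\}$. Here $c$ is so small that, on $E_n$, we have $g_n\in\Delta_{2\delta}$, and both Proposition~\ref{stable}(c) and Theorem~\ref{sensitivity} apply to $f$ and $g_n$. Put $E=E_{n/2}\cap E_n$. This event is known at the start of epoch $n$. Markov's inequality and Proposition~\ref{early} give $\Pp_f[E^c]\le C\nu^{-3}$. So
\begin{equation}\label{bad}
\E_f[K'_n{\bf 1}(E^c)]\le Cn^{3/2}\nu^{-3/2}=C\delta^{-3}.
\end{equation}

On $E_{n/2}$, apply Proposition~\ref{stable}(c) to epoch $n/2$, with $M=2n$ and $t=n/2$. By Proposition~\ref{values}(a), the initial quantity $z$ satisfies $z^2\le C+\nu^{3/2}Y_{n/2}$. Using $(z-c\nu)^+\le z^4/(c\nu)^3$ and Proposition~\ref{early}, we find
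\begin{equation}\label{start}
\E_f[w_f(x_n)^{16}{\bf 1}(E_{n/2})]\le C+C\nu^{-96}\,\E_fz^{128}\le C.
\end{equation}

On $E$, Theorem~\ref{sensitivity} bounds the conditional mean of $K'_n$ by
\[V^f_{n'}(0)+Cw_f(x_n)^8\,(1+n\chi_n^2)\,\Psi(n).\]
Take expectations, using the Cauchy--Schwarz inequality,~(\ref{start}), and Proposition~\ref{early}. With~(\ref{bad}) and Proposition~\ref{values}(a), this shows that the term of epoch $n$ in~(\ref{sum}) is at most $C\Psi(n)$.

There are at most $C\ln(2+\delta^2T)$ epochs with $2\tau\le n\le T$, and their values of $\sqrt n$ add up to at most $C\sqrt T$. The theorem follows. \qed

\section{Proofs of Section~\ref{lower}}\label{appC}

\noindent{\bf Proof of Proposition~\ref{gaps}: }We drop the subscript $\theta$ from $y$, $H$, $G$, and $\Gamma$. Let $\alpha_\pm=(1\pm\theta)/2$, so that $r=\alpha_-/\alpha_+$. For integers $s\ge1$,
\[\Pp[N-\epsilon\ge s]=\alpha_+r^{s+1}+\alpha_-r^{s-1}=r^s.\]
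Thus $(N-\epsilon)^+$ has the law of $N$, and
\begin{equation}\label{incr}
\rho(s)-\rho(s-1)=h-(h+b)r^s=h(1-r^{s-s_\theta}).
\end{equation}
Since $\rho$ is convex, it is minimized at $y$. It follows that $H$ is nonnegative, nonincreasing, and convex. Then $G$ is convex as well, and linear between integers.

Let $Q(z)=\E_\theta\ell(z+\epsilon)$. For an integer $z$, we have $\rho(z)=(1-r)Q(z)+r\rho(z-1)$. Equivalently,
\begin{equation}\label{rec}
\alpha_+\rho(z)-\alpha_-\rho(z-1)=\theta Q(z).
\end{equation}
For an integer $z\le y$, this gives
\[\E_\theta H(z+\epsilon)-H(z)=\frac{\alpha_-(\rho(z-1)-\rho^*)-\alpha_+(\rho(z)-\rho^*)}{\theta}=\rho^*-Q(z).\]
So $G=H$ on $(-\infty,y]$. On $[y+1,\infty)$ we have $G=Q-\rho^*$, which has slope $h$. By~(\ref{rec}), $G(y+1)=\alpha_+(\rho(y+1)-\rho^*)/\theta$. From~(\ref{incr}) we therefore obtain
\begin{equation}\label{slopes}
G(y+1)\ge c(y+1-s_\theta),\qquad H(a-1)-H(a)\ge c\sum_{s=a}^y(s_\theta-s)\quad\mbox{for }1\le a\le y.
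\end{equation}
In particular, for $z\le x$, both brackets in
\begin{equation}\label{split}
\Gamma(x,z)=[G(z)-H(z)]+[H(z)-H(x)]
\end{equation}
are nonnegative.

Let $(x^\pi_t,z^\pi_t)$ be the path of $\pi$. Starting from $x_1=0$, define the new rule by
\[z_t=\max\{z^\pi_t,\ \min\{x_t,-1\}\}.\]
By induction, $x_t\ge x^\pi_t$ and $z_t\le x_t$. If $x_{t+1}\ne x^\pi_{t+1}$, then $z_t\le-1$, and so $x^\pi_{t+1}\le x_{t+1}\le0$. The new rule thus costs no more than $\pi$ on every path.

The variables $n_t=(-1-z_t)^+$ satisfy $n_1=0$ and $n_{t+1}\le(n_t-\epsilon_t)^+$. So each is stochastically at most $N$. Since $x_{t+1}\ge-2-n_t$, we get $\E_\theta[(x_t^-)^2]\le C\theta^{-2}$. As $\rho$ is Lipschitz, $H(x)\le C(y+1+x^-)^2/\theta$. Hence $\E_\theta H(x_T)\le C\theta^{-3}$.

Telescoping~(\ref{gap}) shows that any rule has expected cost
\[(T-1)\rho^*+H(0)-\E_\theta H(x_T)+\sum_{t=1}^{T-1}\E_\theta\Gamma(x_t,z_t).\]
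The rule $z_t=x_t\wedge y$ has $\Gamma=0$. It idles at most one unit per period, so it is feasible in~(\ref{one}). Therefore $V^{f_\theta}_T(0)\le(T-1)\rho^*+H(0)$, and the claim follows. \qed

\noindent{\bf Proof of Theorem~\ref{lowerthm}: }We use $\theta\in[\delta,3\delta]$, with $\delta$ small. On this interval, (\ref{threshold}) shows that $s_\theta$ is of exact order $\delta^{-1}$ and $-ds_\theta/d\theta$ is of exact order $\delta^{-2}$. Consider the rule from Proposition~\ref{gaps}. For $2n\le T$, put
\[\mathcal G_n(\theta)=\sum_{t=n}^{2n-1}\E_\theta\Gamma_\theta(x_t,z_t).\]

\emph{Step 1: a two-point bound.} Take $\theta_1>\theta_2$, with $\varepsilon=\theta_1-\theta_2$. Subscripts $1$ and $2$ will refer to these values. Let
\[\phi(x)=\frac1j\sum_{a=a_0+1}^{a_0+j}\min\{x,a\},\]
for integers $a_0\ge0$ and $j\ge1$ with $a_0+j\le y_2$. Suppose that, for some $\gamma>0$ and all $z\le x$,
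\begin{equation}\label{test}
\Gamma_2(x,z)\ge\gamma\,[\phi(x)-\phi(z)],\qquad\Gamma_1(x,z)\ge\gamma\,[\theta_1+\phi(z)-\E_1\phi(z+\epsilon)].
\end{equation}
Adding these and summing over time, we get
\[\sum_{t=n}^{2n-1}(\Gamma_1+\Gamma_2)(x_t,z_t)\ge\gamma\,[n\theta_1+\phi(x_n)-\phi(x_{2n})+\Xi],\]
where $\Xi$ is a sum of martingale differences under $\theta_1$, with variance at most $n$. We have $\phi(x_{2n})\le C/\delta$ and $\phi(x_n)\ge-x_n^-$. So there is a constant $A\ge1$ with the following property, by Chebyshev's inequality. If $n\ge A\delta^{-2}$, the bracket is at least $n\delta/2$ with probability at least $3/4$ under $\theta_1$.

Suppose also that $\varepsilon\le c_0/\sqrt n$ for a small constant $c_0\le1$. By Pinsker's inequality, the two laws of the history up to period $2n$ are then within $1/4$ in total variation. Integrating against the minimum of the two laws gives
\begin{equation}\label{two}
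\mathcal G_n(\theta_1)+\mathcal G_n(\theta_2)\ge\gamma n\delta/4.
\end{equation}

\emph{Step 2: distant thresholds.} Let $A\delta^{-2}\le n\le\min\{T/2,\,c\delta^{-4}\}$, $\varepsilon=c_0/\sqrt n$, and $\theta_2\in[\delta,2\delta]$. For small $c$, the integer $j=\lfloor(y_2-y_1)/4\rfloor$ is positive and of exact order $\varepsilon\delta^{-2}$. Take $a_0=y_1+2j$.

The function $\phi$ is $1$-Lipschitz and constant beyond $y_2-j$. Below that point, $H_2$ has slope at most $-cj^2$, by~(\ref{slopes}) and convexity. By~(\ref{split}), the first part of~(\ref{test}) holds with $\gamma=cj^2$.

The bracket in the second part vanishes for $z\le a_0$. For $z>a_0$, consider $\E_1\min\{z+\epsilon,a\}-\min\{z,a\}$. It is nonnegative unless $|z-a|<1$, and it is always at least $-1$. So the bracket is at most $\theta_1+2/j\le C/j$. Meanwhile, $\Gamma_1(x,z)\ge h(z-y_1-1)\ge hj$. Thus the second part also holds with $\gamma=cj^2$.

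Now~(\ref{two}) reads $\mathcal G_n(\theta_2+\varepsilon)+\mathcal G_n(\theta_2)\ge c\delta^{-3}$. Integrating over $\theta_2$ shows that the average of $\mathcal G_n$ over $[\delta,3\delta]$ is at least $c\delta^{-3}$. Add this over the powers of two in the permitted range of $n$, whose time windows are disjoint. By Proposition~\ref{gaps},
\begin{equation}\label{far}
\sup_\theta R^T_{f_\theta}(\pi)\ge c\delta^{-3}\ln(\min\{\delta^2T,\,\delta^{-2}\})-C\delta^{-3}.
\end{equation}

\emph{Step 3: adjacent thresholds.} Let $T\ge\delta^{-4}$ and $n=\lfloor T/2\rfloor$. Choose $\theta_0\in[3\delta/2,5\delta/2]$ for which $a=s_{\theta_0}$ is an integer. Put $\theta_1=\theta_0+\varepsilon/2$ and $\theta_2=\theta_0-\varepsilon/2$, where $\varepsilon=c/\sqrt T$. For small $c$, we have $y_1=a-1$ and $y_2=a$. Both $a-s_{\theta_1}$ and $s_{\theta_2}-a$ are of exact order $\varepsilon\delta^{-2}$.

Take $\phi(x)=\min\{x,a\}$. The second bracket in~(\ref{test}) is then at most $(z-a+1)^+$. By~(\ref{slopes}),~(\ref{split}), and the convexity of $G_1$ and $H_2$, both parts of~(\ref{test}) hold with $\gamma=c\varepsilon\delta^{-2}$. So~(\ref{two}) and Proposition~\ref{gaps} give
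\begin{equation}\label{near}
\sup_\theta R^T_{f_\theta}(\pi)\ge c\sqrt T/\delta-C\delta^{-3}.
\end{equation}
For $T<\delta^{-4}$, this holds trivially, since regret is nonnegative.

\emph{Step 4: conclusion.} When $T\ge\delta^{-4}$, we have $\ln(\delta^2T)\le\ln(\delta^{-2})+2\delta^2\sqrt T$. So~(\ref{far}) and~(\ref{near}) imply, for all $T$,
\[\sup_{f\in\Delta_\delta}R^T_f(\pi)\ge c\,[\delta^{-3}\ln(\delta^2T)+\sqrt T/\delta]-C\delta^{-3}.\]
The last term is absorbed once $\delta^2T$ is at least a large constant $A'$, and the theorem follows in that case.

If $\delta^2T<A'$, apply that case to $\delta'=\sqrt{A'/T}$, which is small when $T\ge T_0$. Since $\Delta_{\delta'}\subset\Delta_\delta$, the worst regret is at least $c\delta'^{-3}\ge cT^{3/2}$. \qed

\end{document}
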